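# Probabilities of Identification via Random Marks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The probability of identification measures how often a strategy identifies a causal effect in a random causal diagram. For Erdős–Rényi diagrams on $n$ vertices, Plečko, Bradač, Bucić and Bareinboim expressed the probability of back-door identification as an explicit sum and evaluated it in $O(n^5)$ operations. The hard step is to count the vertices on causal paths from treatment to outcome, for which they use a dynamic program over four vertex types that makes guesses about unexposed edges. In this work, we give a simpler proof. If vertices are marked at random, the generating function of the required count becomes the probability that the treatment reaches no mark, and this obeys a two-term recursion. Our proof is self-contained and lowers the cost to $O(n^3)$. We also recover the accompanying lower and upper bounds for complete identification, in $O(n^3)$ and $O(n^4)$ operations respectively.

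## 1. Introduction

Adjustment for a back-door set (Pearl, 2000) is the most familiar way to identify a causal effect from observational data. Some identifiable effects admit no such set, and require more general methods (Tian and Pearl, 2002; Shpitser and Pearl, 2006). Plečko et al. (2025) proposed to measure this gap by sampling the causal diagram at random. Their main result (Thm. 2 and Cor. 3 there) is an exact, polynomial-time evaluation of $P(\text{BD ID})$, the probability of back-door identification, when directed and bidirected edges appear independently. We know of no other proof of this result.

The difficulty lies in the number of vertices that are both descendants of the treatment and ancestors of the outcome. Descendants are naturally found by scanning the vertices forwards, and ancestors by scanning backwards. Plečko et al. (2025, Lem. 1) scan forwards and guess whether each descendant will eventually reach the outcome. They count *unreachable*, *mandatory*, *ensured* and *forbidden* vertices, condition on the unexposed edges agreeing with the guesses, and finish with a reversal symmetry.

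We only scan backwards. The *number* of descendants of a vertex cannot be recovered from the numbers for its children, because descendant sets overlap. Overlaps do not matter, however, for deciding whether a vertex has a *marked* descendant. With random marks, this one bit per vertex determines the whole distribution of the count. Our contributions are as follows:

(i) We replace the four-type dynamic program by a two-term recursion (Lem. 2), and obtain the exact value of $P(\text{BD ID})$ in $O(n^3)$ operations instead of $O(n^5)$ (Thm. 1, Cor. 2).

(ii) We evaluate the lower and upper bounds of Plečko et al. (2025, Thms. 4, 6) for complete identification, saving a factor of $n$ in each (Thms. 3, 4).

Several ingredients are classical. Reading a generating function as the probability of seeing no mark is the method of collective marks of van Dantzig (1949), and the same device appears in percolation as the ghost field (Aizenman and Barsky, 1987). The directed model is that of Barak and Erdős (1984), in which the number of vertices reachable from one vertex was analyzed by Simon et al. (1993). Like Plečko et al. (2025), we count ancestors of the outcome by backward exposure, and treat bidirected edges by the argument of Gilbert (1959). The new step is to condition on the ancestors of the outcome and apply the marks to them.

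### 1.1 Organization of the Manuscript

Sec. 2 collects the graphical criteria and Gilbert's argument. Sec. 3.1 proves the main result, and uses from Sec. 2 only Props. 1 and 3, both of which we prove from the definitions. Secs. 3.2 and 3.3 treat the two bounds, and Sec. 3.4 checks small cases. Sec. 4 concludes.

## 2. Prior Art

A causal diagram $\mathcal G$ has vertex set $[n]=\{1,\dots,n\}$, directed edges $u\to v$ with $u<v$, and bidirected edges $u\leftrightarrow v$. The outcome is $n$ and the treatment is some $i<n$. We write $\mathrm{pa},\mathrm{ch},\mathrm{an},\mathrm{de}$ for parents, children, ancestors and descendants, where each vertex is its own ancestor and descendant. The subgraph induced by $W$ is $\mathcal G[W]$. Throughout,
$$A=\mathrm{an}(n).$$
A directed path that ends in $A$ lies entirely in $A$.

### 2.1 Back-door Identification

An inner vertex of a path is a *collider* if both of its edges on the path have an arrowhead at it. A path is *open* given $Z$ if each collider has a descendant in $Z$ and no other inner vertex is in $Z$. A *back-door path* is a path from $i$ to $n$ with an arrowhead at $i$.

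**Definition 1 (Back-door Strategy (Pearl, 2000; Plečko et al., 2025))** *A back-door set is a set $Z$, disjoint from $\mathrm{de}(i)$, given which no back-door path is open. The strategy BD ID succeeds if $i\notin A$ or a back-door set exists.* □

The following characterization is derived by Plečko et al. (2025) from a canonical adjustment set (for such sets, see Perković et al., 2018). We prove it directly, by the inducing-path argument of Verma and Pearl (1990).

**Proposition 1 (Back-door Sets and Bidirected Paths)** *Let $i\in A$ and $F=(\mathrm{de}(i)\cap A)\setminus\{i\}$. A back-door set exists if and only if $\mathcal G[A]$ has no bidirected path from $i$ to $F$.* □

**Proof** Suppose that no back-door set exists. Then some back-door path is open given $R=A\setminus\mathrm{de}(i)$. Each of its vertices is an ancestor of a collider or of an endpoint, so the path lies in $A$. Follow it from $i$ to its first vertex $w\in F$, which exists since $n\in F$. The vertices in between lie in $R$, so they are colliders. There is an arrowhead at $i$, and also at $w$, since $w$ has no child in $R\cup\{i\}$. Hence this segment is bidirected.

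Conversely, suppose that the bidirected path exists, and let $Z$ be disjoint from $\mathrm{de}(i)$. Let $L$ be the set of vertices with a directed path to $i$ avoiding $Z$. Let $N$ be the set of vertices with a directed path to $n$ avoiding $Z\cup\{i\}$. Then $i\in L\setminus N$ and $F\subseteq N$, and every vertex of $A\setminus(L\cup N)$ has a descendant in $Z$.

If $L\cap N\ne\emptyset$, the two directed paths from its largest vertex meet only there, and they form an open back-door path. Otherwise, take a shortest bidirected path in $\mathcal G[A]$ from $L$ to $N$, and extend it within $L$ and $N$ to
$$i\leftarrow\cdots\leftarrow u\leftrightarrow\cdots\leftrightarrow u'\to\cdots\to n.$$
Its colliders lie in $A\setminus(L\cup N)$ and its other vertices avoid $Z$, so it is an open back-door path. In both cases $Z$ is not a back-door set. ■

### 2.2 Bounds for Complete Identification

Let $B$ be the set of ancestors of $n$ in $\mathcal G-i$, and let $K=\mathrm{ch}(i)\cap A=\mathrm{ch}(i)\cap B$. Let $H$ be the bidirected component of $i$ in $\mathcal G[\{i\}\cup(\mathrm{pa}(i)\setminus B)]$.

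**Definition 2 (Joint ID and $1^{st}$ OH ID (Plečko et al., 2025))** *Joint ID succeeds if $i\notin A$ or $\mathcal G[A]$ has no bidirected path from $i$ to $K$. The first-order hedge test, $1^{st}$ OH ID, succeeds if $\mathcal G[B\cup H]$ has no bidirected path from $H$ to $K$.* □

The next proposition explains why these tests give bounds. It plays no part in computing their probabilities.

**Proposition 2 (Lower and Upper Bounds)** *If Joint ID succeeds, the effect of $i$ on $n$ is identifiable. If the effect is identifiable, $1^{st}$ OH ID succeeds.* □

**Proof** The first statement is the criterion of Tian and Pearl (2002). For the second, we use the hedge theorem of Shpitser and Pearl (2006). It gives non-identifiability whenever there are subgraphs $F_0\subset F_1$ with $i\in F_1\setminus F_0$ such that each is connected by its bidirected edges, each gives every vertex at most one child, and both have the same set $S\subseteq B$ of childless vertices.

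If the test fails, take a shortest bidirected path in $\mathcal G[B\cup H]$ from $K$ to $H$. Let $s$ be its first vertex, and let $S\subseteq B$ consist of all its vertices but the last. Let $F_0$ be $S$ with its bidirected edges. Let $F_1$ be $S\cup H$ with its bidirected edges, the edge $i\to s$, and the edges $v\to i$ for $v\in H\setminus\{i\}$. These subgraphs satisfy the conditions above. ■

### 2.3 Bidirected Connectivity

Write $\bar q=1-q$, with the convention $0^0=1$. Consider an undirected Erdős–Rényi graph with edge probability $q$, on $s\ge1$ sources, $t\ge0$ targets and $m\geq 0$ further vertices. Let $h(s,t,m)$ be the probability that no path joins a source to a target. Let $\kappa_{s,c}$ be the probability that, in such a graph on $s$ sources and $c$ further vertices, every vertex can be reached from a source. In particular, $\kappa_{1,c}$ is the probability that $G(c+1,q)$ is connected.

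**Proposition 3 (Separation Probability (after Gilbert, 1959))** *We have*
$$h(s,t,m)=\sum_{c=0}^{m}\binom mc\,\kappa_{s,c}\,\bar q^{\,(s+c)(t+m-c)}.\tag{1}$$
*For each $s\le n$, all values with $t,m\le n$ can be computed in $O(n^3)$ operations.* □

**Proof** Sum over the set of $c$ further vertices that the sources reach. These must be connected to the sources, and no edge may leave the resulting set of $s+c$ vertices. This gives Eq. 1. For $t=0$ the left side is $1$ and the last term is $\kappa_{s,m}$, so the equation determines $\kappa_{s,0},\kappa_{s,1},\dots$ in turn. Each value of $h$ is then a sum of $O(n)$ known terms. ■

## 3. Probabilities of Identification

Fix $n\ge2$ and $p,q\in[0,1]$. For each $u<v$, the edge $u\to v$ is present with probability $p$ and the edge $u\leftrightarrow v$ with probability $q$, all independently.

**Definition 3 (Probability of Identification (Plečko et al., 2025))** *Let $P_i(\mathcal A\text{ ID})$ be the probability that strategy $\mathcal A$ succeeds for treatment $i$ and outcome $n$. For a uniformly random treatment, the probability of identification is*
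$$P(\mathcal A\text{ ID})=\frac1{n-1}\sum_{i=1}^{n-1}P_i(\mathcal A\text{ ID}).\tag{2}$$
□

If $p=0$, all three strategies always succeed. We therefore assume $p>0$ and write $\bar p=1-p$. Costs are counted in arithmetic operations.

### 3.1 Computing $P(\text{BD ID})$

We first derive the formula of Plečko et al. (2025, Thm. 2), and then determine the distribution that appears in it.

**Theorem 1 (Probability of Back-door Identification)** *Fix $i<n$, and let $S_1=|A\cap[i-1]|$, $S_2=|A\cap\mathrm{de}(i)|$ and $S_3=|A\cap\{i,\dots,n\}|$. With $h$ given by Eq. 1,*
$$P_i(\text{BD ID})=P(S_2=0)+\sum_{\ell=0}^{i-1}\sum_{k=2}^{n-i+1}\sum_{j=2}^{k}P(S_1=\ell,S_2=j,S_3=k)\,h(1,j-1,\ell+k-j).\tag{3}$$
□

**Proof** Condition on the directed edges. If $S_2=0$, then $i\notin A$ and the strategy succeeds. Otherwise $A$ consists of the source $i$, the $S_2-1\ge1$ targets in $F$, and $S_1+S_3-S_2$ further vertices. The bidirected edges are independent of the conditioning, so Prop. 1 gives Eq. 3. ■

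List $A$ in decreasing order as $v_1=n,v_2,v_3,\dots$. If $i\in A$, then $i=v_{S_3}$. Let $\Pi$ be the $n\times n$ matrix with entries
$$\Pi(a,a)=\bar p^{\,a},\qquad\Pi(a,a+1)=1-\bar p^{\,a},$$
and zeros elsewhere.

**Lemma 1 (Ancestors of the Outcome)**

*(a) For $0\le\ell<i$ and $2\le k\le n-i+1$,*
$$w_i(\ell,k):=P(i\in A,\,S_1=\ell,\,S_3=k)=\Pi^{n-i-1}(1,k-1)\,(1-\bar p^{\,k-1})\,\Pi^{i-1}(k,k+\ell).\tag{4}$$

*(b) Given $A$, the sets $\mathrm{ch}(v_{k+1})\cap A$ for $1\le k<|A|$ are independent. Each is obtained by keeping $v_1,\dots,v_k$ independently with probability $p$, conditioned on keeping at least one.* □

**Proof** A vertex $v<n$ lies in $A$ exactly when it has a child among the later vertices of $A$. Expose the outgoing edges of $n-1,n-2,\dots,1$ in turn. When $a$ ancestors have been found, the next vertex joins them with probability $1-\bar p^{\,a}$. The three factors in Eq. 4 account for the vertices after $i$, for $i$ itself, and for those before $i$.

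For (b), the event $A=A_0$ says that each $v<n$ has a child in $A_0$ if and only if $v\in A_0$. This imposes a separate condition on the outgoing edges of each vertex, so independence between vertices is preserved. ■

We now come to the central step. For $k\geq1$ and $0\le b\le k$, put
$$\theta_{k,b}=\frac{\bar p^{\,b}-\bar p^{\,k}}{1-\bar p^{\,k}}.$$
By Lem. 1(b), this is the probability, given $A$, that the children of $v_{k+1}$ avoid $b$ specified vertices among $v_1,\dots,v_k$. Define polynomials in $z$ by $f_{1,0}=z$, $f_{1,1}=1-z$, and
$$f_{k+1,b}=z\theta_{k,b}\,f_{k,b}+(1-z\theta_{k,b-1})\,f_{k,b-1}\qquad(0\le b\le k+1),\tag{5}$$
where terms containing $f_{k,-1}$ or $f_{k,k+1}$ are omitted. Finally, let
$$\Phi_{k+1}(z)=\sum_{b=0}^kz\theta_{k,b}\,f_{k,b}.\tag{6}$$

**Lemma 2 (Recovering $P(S_1,S_2,S_3)$)** *For $\ell,k,j$ as in Eq. 3,*
$$P(S_1=\ell,S_2=j,S_3=k)=w_i(\ell,k)\cdot[z^j]\Phi_k(z),\tag{7}$$
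*where $[z^j]$ extracts the coefficient of $z^j$.* □

**Proof** Condition on $A$, fix $z\in[0,1]$, and mark each vertex of $A$ independently with probability $1-z$. Call $v\in A$ *clean* if no vertex of $\mathrm{de}(v)\cap A$ is marked, and *dirty* otherwise. Then
$$P(v_k\text{ is clean}\mid A)=\mathbb E\big[z^{|\mathrm{de}(v_k)\cap A|}\,\big|\,A\big].\tag{8}$$

A vertex is clean exactly when it is unmarked and has no dirty child. Expose the marks and outgoing edges of $v_1,v_2,\dots$ within $A$, in this order. If $b$ of the first $k$ vertices are dirty, the next is clean with probability $z\theta_{k,b}$, whatever else has been exposed. By induction, $f_{k,b}$ is the probability that exactly $b$ of $v_1,\dots,v_k$ are dirty. Hence the left side of Eq. 8 equals $\Phi_k(z)$ for $k\ge2$.

On the event defining $w_i(\ell,k)$, which is determined by $A$, we have $i=v_k$. So $\Phi_k$ is the generating function of $S_2$ given this event, and comparing coefficients gives Eq. 7. ■

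**Corollary 2 (Efficient Computation of Probability of Back-door Identification)** *For every $i<n$,*
$$P_i(\text{BD ID})=1-\sum_{\ell=0}^{i-1}\sum_{k=2}^{n-i+1}w_i(\ell,k)\big(1-g(\ell,k)\big),\tag{9}$$
*where*
$$g(\ell,k)=\sum_{j=2}^kh(1,j-1,\ell+k-j)\,[z^j]\Phi_k(z).$$
*All these probabilities, and hence $P(\text{BD ID})$, can be computed in $O(n^3)$ operations in total.* □

**Proof** Substitute Eq. 7 and $P(S_2=0)=1-\sum_{\ell,k}w_i(\ell,k)$ into Eq. 3. As $\Pi$ is bidiagonal, each of its first $n$ powers costs $O(n^2)$. Eqs. 5 and 6 involve $O(n^2)$ polynomials of degree at most $n$, each costing $O(n)$. The values $h(1,\cdot,\cdot)$ cost $O(n^3)$ by Prop. 3. The table $g$ does not depend on $i$, and has $O(n^2)$ entries of cost $O(n)$. Finally, Eq. 9 costs $O(n^2)$ for each $i$. ■

This completes the proof of the main result.

### 3.2 Computing $P(\text{Joint ID})$ (Lower Bound)

For the lower bound, the targets are the children of $i$ in $A$. Their number is a conditioned binomial, so no marks are needed. Write $\beta_k(t)=\binom ktp^t\bar p^{\,k-t}$.

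**Theorem 3 (Probability of Identification Lower Bound)** *The probability $P_i(\text{Joint ID})$ is given by the right side of Eq. 9, with $g$ replaced by*
$$g'(\ell,k)=\frac1{1-\bar p^{\,k-1}}\sum_{t=1}^{k-1}\beta_{k-1}(t)\,h(1,t,\ell+k-1-t).\tag{10}$$
*The values for all $i<n$ can be computed in $O(n^3)$ operations.* □

**Proof** The strategy succeeds if $i\notin A$. Given $A$ with $i=v_k$ and $|A|=\ell+k$, Lem. 1(b) shows that $|K|=t\geq1$ with probability $\beta_{k-1}(t)/(1-\bar p^{\,k-1})$. The strategy then succeeds with probability $h(1,t,\ell+k-1-t)$. The cost is bounded as in Cor. 2. ■

### 3.3 Computing $P(1^{st}\text{ OH ID})$ (Upper Bound)

For the upper bound, we find $B$ first and expose the edges at $i$ afterwards. Put
$$\rho_u(d)=\binom ud\,p^d\,\kappa_{1,d}\,\big(\bar p+p\,\bar q^{\,d+1}\big)^{u-d},\qquad g''(\ell,k,d)=\sum_{t=0}^k\beta_k(t)\,h(d+1,t,\ell+k-t).$$

**Theorem 4 (Probability of Identification Upper Bound)** *For every $i<n$,*
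$$P_i(1^{st}\text{ OH ID})=\sum_{\ell=0}^{i-1}\sum_{k=1}^{n-i}\Pi^{n-i-1}(1,k)\,\Pi^{i-1}(k,k+\ell)\sum_{d=0}^{i-1-\ell}\rho_{i-1-\ell}(d)\,g''(\ell,k,d).\tag{11}$$
*The values for all $i<n$ can be computed in $O(n^4)$ operations.* □

**Proof** Apply the exposure of Lem. 1 to $\mathcal G-i$. The product of the two matrix entries is the probability that $B$ has $k$ vertices after $i$ and $\ell$ vertices before it. Condition on such a set $B$.

There are $u=i-1-\ell$ vertices before $i$ and outside $B$. A specified set of $d$ of them equals $H\setminus\{i\}$ exactly when three independent events occur:

- all $d$ are parents of $i$;
- together with $i$, they induce a connected bidirected graph;
- each of the other $u-d$ is either not a parent of $i$, or is a parent with no bidirected edge to these $d+1$ vertices.

Thus $|H|=d+1$ with probability $\rho_u(d)$. Independently, $|K|=t$ with probability $\beta_k(t)$.

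No bidirected edge meeting $B$ has been examined so far, and edges inside $H$ do not affect whether $H$ is joined to $K$. So the test succeeds with probability $h(d+1,t,\ell+k-t)$, which proves Eq. 11. The tables $h$ and $g''$ cost $O(n^4)$, after which Eq. 11 costs $O(n^3)$ for each $i$. ■

### 3.4 Verification on Small Graphs

**Example 1 (Counting Descendants)** *Eqs. 5 and 6 give $\Phi_2=z^2$ and $\Phi_3=(\bar pz^2+z^3)/(1+\bar p)$. For $p=1/2$ they give*
$$\Phi_4=(3z^2+8z^3+10z^4)/21.$$
*To check this, note that there are $1\cdot3\cdot7=21$ equally likely directed graphs on $v_1,\dots,v_4$. The vertex $v_4$ has two descendants in the $3$ graphs where its only child is $v_1$. It has three descendants in the $6$ graphs where it reaches $v_2$ but not $v_3$, and in the $2$ graphs where it reaches $v_3$ but not $v_2$.* □

**Example 2 (The Front-door Gap)** *Let $n=3$ and $i=1$. Then $g(0,2)=g'(0,2)$. Moreover $w_1(0,3)=p^2(1+\bar p)$, $h(1,1,1)=(1+q)\bar q^{\,2}$ and $h(1,2,0)=\bar q^{\,2}$. Therefore*
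$$P_1(\text{Joint ID})-P_1(\text{BD ID})=w_1(0,3)\big(g'(0,3)-g(0,3)\big)=p^2\,\bar p\,q\,\bar q^{\,2}.$$
*This is exactly the probability of the front-door diagram, whose edges are $1\to2\to3$ and $1\leftrightarrow3$.* □

## 4. Discussion & Conclusion

**On the Source of the Simplification.** Eq. 9 separates the problem into three parts. The weights $w_i$ locate the treatment among the ancestors of the outcome, the polynomials $\Phi_k$ count its descendants among them, and $h$ accounts for confounding. The polynomials $\Phi_k$ depend on none of $n$, $i$ and $q$, so one table serves every query with the same $p$. Their recursion describes a Markov chain with a single counter, which at each step stays fixed or increases by one.

**On the Scope of the Results.** The formulas hold for every graph size and every treatment position, with $p=0$ as a trivial separate case. Our cost bounds concern exact arithmetic, and we make no claim about rounding errors. As in Plečko et al. (2025), the probability of complete identification is only bounded from both sides. We do not know whether it can be evaluated exactly in polynomial time.
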